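# Repeatability of the Output Sequence in Parallel Ranking and Selection: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a ranking-and-selection procedure runs on several processors, the order in which observations return depends on the replication times. Fixing the seeds does not fix this order, because computer timing is not exactly repeatable. We ask how much of the order survives a rerun. We consider $m$ identical processors, replication times with bounded, continuous, positive densities and finite variances, and independent, bounded, mean-zero relative timing errors of size $\varepsilon$. For a common input sequence, the expected fraction of stages at which the two runs hold different data is $O((m\varepsilon)^{2/3})$, whatever the run length. For round-robin input, fixed $m$, and runs much longer than $\varepsilon^{-2/3}$, it is asymptotic to $\kappa\varepsilon^{2/3}$ as $\varepsilon\to0$, and we identify $\kappa$. A disturbance of the initial state alone affects $\Theta(\log N)$ of the first $N$ stages in expectation. Finally, we consider the asymptotic parallel selection procedure as its indifference-zone parameter $\delta$ tends to zero, with normal outputs, mean differences $O(\delta)$, and light-tailed replication times. If $\varepsilon^{2/3}\log(1/\delta)\to0$, a rerun repeats the entire elimination history with probability tending to one.

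*Keywords*: fully sequential procedures; parallel computing; repeatability; multiserver queues.

## 1. Introduction

Simulation experiments are often run more than once. An analyst may rerun a program to locate an error, and a reviewer may rerun it to confirm a reported decision. On one processor, reusing the seeds reproduces the experiment. On several processors it reproduces the value of each replication, but only approximately the time that the replication takes.

This matters for fully sequential ranking-and-selection (R&S) procedures. Luo et al. (2015) model a parallel experiment as a multiserver queue that never empties. Replications start in an *input sequence* chosen by the procedure and return in an *output sequence* determined by their running times. The vector-filling procedures of that paper restore the input order, so timing cannot affect their decisions. Its asymptotic parallel selection (APS) procedure uses whatever has returned. This raises a question: *if the experiment is rerun with slightly different replication times, how much of the output sequence is repeated?*

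There are two plausible answers. Errors of size $\varepsilon$ might exchange only replications that finish within about $\varepsilon$ of each other, and so affect a fraction of order $\varepsilon$. Or they might accumulate on each processor like a random walk, until the two output sequences have little in common. We show that neither is right. Errors do accumulate, but when two replications finish in opposite orders, their successors trade processors, and this cancels part of the accumulated error. Over $n$ replications, new errors contribute $\varepsilon\sqrt n$ while old errors shrink to $1/n$. The two effects balance at $\varepsilon^{2/3}$.

Three bodies of work are relevant. The first concerns completion order in parallel simulation. Heidelberger (1988) and Glynn and Heidelberger (1991) analyze the bias that it causes. Ni et al. (2017) avoid the bias by processing results in a predetermined order, and Avci et al. (2023) design parallel procedures that attain the asymptotic allocation of a serial one. We know of no earlier bound on the difference between the output sequences of two runs.

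The second concerns synchronization. Our queue follows a saturated form of the recursion of Kiefer and Wolfowitz (1955). For two processors this reduces to the reflected random walk $x\mapsto|x-\Gamma|$, whose trajectories under common nonlattice inputs approach each other; see Leguesdron (1989) and Peigné and Woess (2011). Abrams et al. (2003) bound the rate of convergence when $\Gamma$ takes two values. Under our density assumptions, we obtain a rate for any number of processors and also treat persistent perturbations.

The third comes from physics. Our limiting model resembles a gas of inelastic particles, whose speeds decay like $1/t$ when left alone (Haff 1983) and obey a two-thirds law under random forcing (Williams and MacKintosh 1996). Its two-particle case is a diffusion–fragmentation equation with a known Airy solution (Ferkinghoff-Borg et al. 2003). What is new here is the derivation of this model from the queue.

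The paper makes three contributions. First, we bound the disagreement between two runs for every run length and find its exact small-noise asymptotics under round-robin input (§3). Second, we show that one disturbance has a logarithmic cumulative effect (§4). Third, we give conditions under which APS repeats all its eliminations (§5). The model and the basic estimates are in §2, and §6 discusses limitations.

## 2. Two Runs of the Same Input Sequence

### 2.1. The Queueing Model

There are $k$ alternatives and $m\ge2$ identical processors. Communication and comparisons take no time, and a replication that has started runs to completion. We call the $n$th replication in the input sequence *job* $n$. It takes time $\Gamma_n$ in the first run and
$$\Gamma_n'=\Gamma_n+\eta_n,\qquad \eta_n=\varepsilon\xi_n\Gamma_n,$$
in the second. Primes on queueing quantities refer to the second run.

Let $\mathcal F_n$ contain the outputs and both times of the first $n$ jobs. The alternative of job $n+1$ is $\mathcal F_n$-measurable and is the same in both runs. Thus the input sequence may depend on eliminations made in the first run. We assume the following throughout.

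**Assumption 1.** *If job $n+1$ belongs to alternative $i$, then $\Gamma_{n+1}$ has conditional density $f_i$ given $\mathcal F_n$. Each $f_i$ is continuous and positive on $(0,\infty)$, is bounded by $K$, and has second moment $v_i\le v^*<\infty$. The $\xi_n$ have a fixed bounded law with mean $0$ and variance $1$, and $\varepsilon|\xi_n|\le1/2$. Each $\xi_{n+1}$ is independent of $\mathcal F_n$ and of the output and first-run time of job $n+1$, taken together.*

Write $x^\uparrow$ for the increasing rearrangement of a vector $x$, and $\mathbf e_p$ for the $p$th unit vector. Let $W_n$ list, in increasing order, the times at which the processors become free once $n$ jobs have been assigned. Job $n$ starts at $s_n=W_{n-1,1}$ and completes at $T_n=s_n+\Gamma_n$, and
$$W_n=(W_{n-1}+\Gamma_n\mathbf e_1)^\uparrow .$$
Unless stated otherwise, $W_0=W_0'=0$. We regard the coordinates of $W_0$ as the completion times of fictitious jobs $1-m,\dots,0$, in that order. No other ties occur, almost surely.

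The completion times of the jobs $a\le N$, when sorted, are
$$s_1,\dots,s_N,W_{N,1},\dots,W_{N,m}. \tag{1}$$
Let $A_n$ be the set of the first $n$ jobs to complete. Its real jobs are the data available at *stage* $n$, when job $n$ starts. Stage $n$ is *discordant* if $A_n\ne A_n'$. Our object of study is
$$\mathcal I_N=\sum_{n=1}^NI_n,\qquad I_n=\mathbf 1\{A_n\ne A_n'\}.$$
The two output sequences can differ at a position only if one of the two adjacent stages is discordant.

We use four further terms.

- The *owners* at step $n$ are the $m$ jobs whose completion times form $W_n$.
- Two jobs are *inverted* if they complete in opposite orders in the two runs.
- Step $n$ is a *collision* if job $n$ has different ranks in $W_n$ and $W_n'$.
- Job $b\ge1$ is *$h$-close* if $|T_b-T_a|\le h$ for some $a<b$.

Put $g_n=s_{n+1}-s_n$ and $D_n=W_n'-W_n$. For a vector $x$, let $|x|$ be its Euclidean norm, $\|x\|$ that norm after subtracting the mean coordinate, and $\operatorname{rg}(x)=\max_px_p-\min_px_p$. Constants $c,C>0$ may change from line to line and do not depend on $\varepsilon$ or the run length.

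### 2.2. Basic Estimates

**Lemma 1 (Sorting Dissipates Differences).** *Let $x,x'\in\mathbb R^M$. Let $g_l,g_l'$ be the gaps between their $l$th and $(l+1)$th smallest coordinates, and $A_l,A_l'$ the index sets of their $l$ smallest coordinates. Then*
$$|x'-x|^2-|x'^\uparrow-x^\uparrow|^2\ge2\sum_lg_lg_l'\mathbf 1\{A_l\ne A_l'\}.$$
*Moreover, the coordinates of $x'^\uparrow-x^\uparrow$ lie in the interval spanned by those of $x'-x$.*

**Proof.** This is a finite form of Hoeffding's covariance identity. Since $x_a=\max x-\sum_lg_l\mathbf 1\{a\in A_l\}$, expanding the inner products shows that the left side equals
$$2\sum_{l,j}g_lg_j'\bigl(\min(l,j)-|A_l\cap A_j'|\bigr).$$
All terms are nonnegative, and we keep those with $l=j$. The last claim holds because sorting is monotone and commutes with adding a constant. ∎

Sorting preserves sums, so it also does not increase distances in $\|\cdot\|$. Applying the lemma to one step gives
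$$|D_n|^2\le|D_{n-1}|^2+2D_{n-1,1}\eta_n+\eta_n^2,\qquad \mathbb E[|D_n|^2\mid\mathcal F_{n-1}]\le|D_{n-1}|^2+v^*\varepsilon^2. \tag{2}$$

**Lemma 2 (Near Ties and Old Jobs).**

*(a) $\mathbb P\{b\text{ is }h\text{-close}\mid\mathcal F_{b-1}\}\le2mKh$. If $W_0=0$, the expected number of $n\in[m,N]$ with $g_n\le h$ is at most $4mKhN$. Both bounds hold for the second run with $2K$ in place of $K$.*

*(b) In either run, if $t\ge0$ is $\mathcal F_n$-measurable and $j\ge C(t+1)$, then $\mathbb P\{s_{n+j}\le s_{n+1}+t\mid\mathcal F_n\}\le e^{-cj}$.*

*(c) In either run, the probability given $\mathcal F_l$ that some job $b>l$ with replication time above $R$ is an owner at step $n$ tends to zero as $R\to\infty$, uniformly in $l,n,\varepsilon$. In particular, $\operatorname{rg}(W_n)$ and $\operatorname{rg}(W_n')$ are tight.*

*(d) A collision at step $n$ forces job $n$ to be $h$-close for $h=\operatorname{rg}(D_{n-1}+\eta_n\mathbf e_1)$. Also, for every $h>0$,*
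$$\mathbb P\{\text{step }n\text{ is a collision},\ \operatorname{rg}(D_n)\le h\mid\mathcal F_{n-1}\}\le Ch.$$

**Proof.** (a) An earlier completion time either is a coordinate of $W_{b-1}$ or is at most $s_b$. So an $h$-close job completes within $h$ of one of these $m$ coordinates. If $g_n\le h$, the higher-numbered job bounding that gap is $h$-close, and each job bounds two gaps. The density of $\Gamma_b'$ is at most $2K$.

(b) At most $m(t+1)$ jobs of length at least $1$ can start in an interval of length $t$. Each job has such a length with conditional probability bounded below. Apply a binomial tail bound.

(c) If $b$ is an owner at step $b+j$, then $s_{b+j}\le s_{b+1}+\Gamma_b$. Using (b), summing over $j=n-b$, and noting that $\Gamma_b'\le2\Gamma_b$, we bound the probability by $C\sum_i\int_{R/2}^\infty(t+1)f_i(t)\,dt$. The range of $W_n$ is at most the longest replication time of an owner.

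(d) At a collision, $T_n-W_{n-1,j}$ and $T_n'-W_{n-1,j}'$ have opposite signs for some $j\ge2$. This gives the first claim. Also, two coordinates of $D_n$ have the forms $W_{n-1,l}'-T_n$ and $T_n'-W_{n-1,j}$. For each of the at most $m^2$ choices of $(l,j)$, their difference is $\Gamma_n(2+\varepsilon\xi_n)$ plus an $\mathcal F_{n-1}$-measurable term. It therefore has conditional density at most $K$. ∎

### 2.3. Synchronization

**Lemma 3 (Old Differences Decay Like $1/n$).** *Let $\varepsilon=0$, and let $W_0,W_0'$ be sorted vectors with ranges at most $R$. There is a constant $C_R$ such that, for $x>0$, $n\ge1$ and $N\ge2$,*
$$\mathbb P\{\|D_n\|>x/n\}\le C_R/\sqrt x,\qquad \sum_{n<N}\mathbb E\|D_n\|\le C_R\log N.$$

**Proof.** Constants in this proof may depend on $R$. Writing $\bar W_n$ for the mean coordinate, we have
$$\|W_{n+1}\|^2-\|W_n\|^2=-2\Gamma_{n+1}(\bar W_n-W_{n,1})+(1-1/m)\Gamma_{n+1}^2. \tag{3}$$
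The conditional mean of (3) is at most $v^*$. After enlarging $R$, it is at most $-1$ whenever $\operatorname{rg}(W_n)>R$. Let $\tau_0=0$ and $\tau_{j+1}=\min\{n\ge\tau_j+m:\operatorname{rg}(W_n)\le R\}$. Optional stopping gives $\mathbb E[\tau_{j+1}-\tau_j\mid\mathcal F_{\tau_j}]\le C$.

Consider the states $W,W'$ at step $n=\tau_j$, with $W'$ translated to have the same sum as $W$. Suppose $d=\|W'-W\|>0$, and put
$$h=\min(d,1),\qquad z=(h/d)(W'-W),\qquad W^*=W+z.$$
The vector $W^*$ is sorted, and there are $p,q$ with $\theta=z_p-z_q\in[h/\sqrt m,\sqrt2]$. Let $y_l=W_l+\Gamma_{n+l}$ for $l\le m$. The event
$$y\in[W_m+3,W_m+5]^m,\qquad y_q-y_p\in[\theta/3,2\theta/3] \tag{4}$$
has conditional probability at least $ch$, because the densities are bounded below on $[3,R+5]$.

On (4), each processor receives exactly one of the next $m$ jobs, whether we start from $W$ or from $W^*$. The resulting states are $y^\uparrow$ and $(y+z)^\uparrow$. Exchanging coordinates $p$ and $q$ of $y+z$ reduces its squared distance from $y$ by
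$$2(y_q-y_p)\bigl(\theta-(y_q-y_p)\bigr)\ge2h^2/(9m).$$
By Lemma 1, the two states are then within $h-h/(9m)$ of each other. The states reached from $W^*$ and $W'$ are within $d-h$. Hence $\|D\|$ falls by at least $h/(9m)$.

Since $\|D_n\|$ is nonincreasing and bounded, $u_j=\mathbb E\|D_{\tau_j}\|$ satisfies $u_{j+1}\le u_j-cu_j^2$. Thus $u_j\le C/(j+1)$. The first claim follows from
$$\mathbb P\{\|D_n\|>x/n\}\le\mathbb E\tau_j/n+nu_j/x$$
with $j=\lfloor n/\sqrt x\rfloor$. The second follows from $\sum_{n<N}\|D_n\|\le\sum_{j<N}\|D_{\tau_j}\|(\tau_{j+1}-\tau_j)$. ∎

These estimates are uniform over input sequences. They can therefore be applied conditionally from any stopping time.

## 3. The Two-Thirds Law

**Theorem 1.** *Under Assumption 1, for every common input sequence and every $N$,*
$$\mathbb E\,\mathcal I_N/N\le8\bigl(mK\sqrt{v^*}\,\varepsilon\bigr)^{2/3}.$$

**Proof.** Apply Lemma 1 to the completion times of the jobs $a\le N$, whose sorted list is (1). Since $s_n'-s_n=D_{n-1,1}$ and $T_n'-T_n=D_{n-1,1}+\eta_n$,
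$$2\sum_{n\le N}g_ng_n'I_n\le\sum_{n\le N}(2D_{n-1,1}\eta_n+\eta_n^2)-|D_N|^2.$$
Taking expectations gives
$$\mathbb E\sum_{n\le N}g_ng_n'I_n\le Nv^*\varepsilon^2/2. \tag{5}$$
A discordant stage has $n>m$, and it has $g_n\le h$, or $g_n'\le h$, or $g_ng_n'>h^2$. Lemma 2(a) and (5) yield $\mathbb E\mathcal I_N/N\le12mKh+v^*\varepsilon^2/(2h^2)$. Choose $h^3=v^*\varepsilon^2/(12mK)$. ∎

For the exact asymptotics, let the input be round robin over $k$ alternatives, with no eliminations. The constant has two ingredients.

The first comes from a single run. Let $U_n=(i,w)$, where $i$ is the alternative of job $n+1$ and $w_q$ is the remaining time on processor $q$ just before that job starts. We show below that this Markov chain has a unique stationary law $\pi$. Put
$$v=\frac1k\sum_iv_i,\qquad \beta=\mathbb E_\pi\sum_{q:\,w_q>0}f_i(w_q).$$

The second depends only on $m$. On $H=\{x\in\mathbb R^m:\sum_px_p=0\}$, let $x^{pq,u}$ be obtained from $x$ by replacing $(x_p,x_q)$ with $(ux_p+(1-u)x_q,\ (1-u)x_p+ux_q)$. Define
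$$J_{pq}\psi(x)=|x_p-x_q|\int_0^1[\psi(x^{pq,u})-\psi(x)]\,du,\qquad \mathcal A=\tfrac12\Delta+\sum_{p<q}J_{pq}.$$
This describes $m$ Brownian particles in which each pair is randomly averaged at a rate equal to its distance.

**Proposition 1.** *There is exactly one probability measure $\nu_m$ on $H$ with finite first moment such that*
$$\int\mathcal A\psi\,d\nu_m=0\quad\text{for all }\psi\in C_c^\infty(H). \tag{6}$$
*The constant $c_m=\int|x_1-x_2|\,d\nu_m$ satisfies $(0.06/m)^{1/3}\le c_m\le(6/m)^{1/3}$. Moreover, $c_2=1/(3\operatorname{Ai}(0))\approx0.939$, where $\operatorname{Ai}$ is the Airy function.*

**Theorem 2.** *Let Assumption 1 hold, with round-robin input, no eliminations, and fixed $m,k,f_1,\dots,f_k$. If $\varepsilon\to0$ and $N\varepsilon^{2/3}\to\infty$, then*
$$\frac{\mathbb E\,\mathcal I_N}{N\varepsilon^{2/3}}\longrightarrow\kappa=c_m\Bigl(\frac{(m-1)v\beta^2}{2}\Bigr)^{1/3}>0.$$
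*If all alternatives have the same replication-time law, with mean $\gamma$, then*
$$\kappa=\frac{m-1}{2}\,c_m\,(v/\gamma^2)^{1/3}.$$

**Remark 1.** With a common law, $\kappa$ depends on that law only through its coefficient of variation. It is also of exact order $m^{2/3}$, so the exponents of both $m$ and $\varepsilon$ in Theorem 1 are sharp. For two processors and exponential times, $\kappa\approx0.59$.

### 3.1. The Two Equilibrium Laws

**Lemma 4 (Equilibrium of One Run).** *The chain $U_n$ is positive Harris recurrent. Its stationary law gives probability zero to ties and is invariant under relabeling of the processors. For a common replication-time law, $\beta=(m-1)/(2\gamma)$.*

**Proof.** Start from any state with $\max w\le R$, where $R\ge1$. Fewer than $k$ jobs of length at most $1$ bring the round robin to a fixed position and keep $\max w\le R$. The first condition in (4) then shows that the law $m$ steps later dominates a positive multiple of a fixed measure, namely the uniform law on a cube modulo translations. So the chain is irreducible and bounded sets are petite.

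An irreducible chain is positive Harris recurrent if some nonnegative function has drift at most $-1$ outside a petite set, with the function bounded and its drift bounded above on that set (Meyn and Tweedie 1993, Theorem 11.3.4). Equation (3) supplies such a function. Initial ties disappear and new ones have probability zero. Away from ties the transition law commutes with relabeling, so $\pi$ is symmetric by uniqueness.

For a common density $f$ with tail $\bar F$, the processors are independent renewal processes. At a stationary renewal epoch of one, the other $m-1$ remaining times have density $\bar F/\gamma$. Hence $\beta=(m-1)\gamma^{-1}\int f\bar F=(m-1)/(2\gamma)$. ∎

**Proof of Proposition 1.** Existence is established in §3.2, independently of this proof.

*Uniqueness.* Let $\rho$ be the difference of two solutions and let $r(x)=\sum_{p<q}|x_p-x_q|$. Equation (6) says that
$$\tfrac12\Delta\rho=r\rho-\mathcal G\rho$$
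in distributions, where the positive operator $\mathcal G$ moves the mass $r\rho$ according to the jumps. Since $(1-\frac12\Delta)\rho$ is a finite measure and the resolvent kernel is integrable, $\rho$ has a density. So does $\mathcal G\rho$, because $x\mapsto x^{pq,u}$ is invertible for $u\ne1/2$.

Kato's (1972) inequality states that $\Delta|\rho|\ge\operatorname{sgn}(\rho)\Delta\rho$ when $\rho$ and $\Delta\rho$ are locally integrable. Therefore $\frac12\Delta|\rho|-r|\rho|+\mathcal G|\rho|$ is a nonnegative measure. Testing against expanding cutoff functions shows that its mass is zero. Hence $\rho^+$ and $\rho^-$ both solve the equation, and $\Delta\rho^\pm\le2r\rho^\pm$.

On a ball where $2r\le b^2$, the functions $\rho^\pm(x)\cos(bt)$ are nonnegative and superharmonic for $|t|<\pi/(2b)$. Each of $\rho^\pm$ is thus either almost everywhere positive or almost everywhere zero. They cannot both be positive, and their masses are equal. So $\rho=0$.

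*Bounds.* By uniqueness, $\nu_m$ is exchangeable. Let $M_j=\int|x_1-x_2|^j\,d\nu_m$ and $V_j=\sum_px_p^j$. Direct calculation gives
$$\tfrac12\Delta V_2=m-1,\qquad J_{pq}V_2=-|x_p-x_q|^3/3,$$
$$\tfrac12\Delta V_4=6(1-1/m)V_2,\qquad J_{pq}V_4\le-|x_p-x_q|^5/10.$$
Take a smooth, concave, nondecreasing $\chi$ that is the identity on $[0,1]$ and constant beyond $2$. For $j=2,4$, equation (6) applies to $R\chi(V_j/R)$, and concavity gives $0\le\int\chi'(V_j/R)\mathcal AV_j\,d\nu_m$.

Let $R\to\infty$. For $j=2$ we get $M_3\le6/m$, and dominated convergence in (6) then gives $M_3=6/m$. For $j=4$, using $\int V_2\,d\nu_m=(m-1)M_2/2$, we get $M_5\le10M_3M_2$. By Cauchy–Schwarz,
$$M_3^2\le M_1M_5\le10M_1M_3(M_1M_3)^{1/2}.$$
Together with Jensen's inequality, this gives $M_3/100\le M_1^3\le M_3$.

*Two processors.* In the coordinate $z=x_1-x_2$, equation (6) for a density $\varphi$ reads
$$\varphi''(z)-|z|\varphi(z)+\tfrac12\int_{|y|>|z|}\varphi(y)\,dy=0.$$
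Let $\Phi=\operatorname{Ai}/\operatorname{Ai}(0)$, so that $\Phi''(z)=z\Phi(z)$. Then $\varphi(z)=-\Phi'(|z|)/2$ is a continuously differentiable probability density that solves the equation. Its first absolute moment is $\int_0^\infty\Phi=1/(3\operatorname{Ai}(0))$. ∎

### 3.2. Proof of Theorem 2

Put $\lambda=\varepsilon^{2/3}$. If the free time of processor $p$ has rank $j$ in $W_n$, attach the value $D_{n,j}/\lambda$ to that processor. Let $x_n\in H$ be the resulting vector after centering. We extend functions on $H$ to $\mathbb R^m$ by invariance under adding constants.

*Step 1: Most states are regular.* Let $t=\lceil1/\lambda\rceil$. For $n\le t$, (2) gives $\mathbb E|D_n|^2\le C\lambda^2$. For $n>t$, start an auxiliary run $\widetilde W$ from $W_{n-t}'$ at step $n-t$, using the unperturbed times. The argument for (2) gives $\mathbb E|W_n'-\widetilde W_n|^2\le C\lambda^2$. Lemmas 2(c) and 3 give $\|\widetilde W_n-W_n\|=O_P(\lambda)$. Hence $x_n$ is tight, uniformly in $n$ and small $\varepsilon$.

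From now on, let $n$ be uniform on $\{0,\dots,N-1\}$ and independent of both runs. Call step $n$ *$R$-regular* if

1. the two runs have the same owners in the same order;
2. the coordinates of $W_n$ are at least $1/R$ apart and $\operatorname{rg}(W_n)\le R$; and
3. $|x_n|\le R$.

We claim that
$$\lim_{R\to\infty}\limsup_{\varepsilon\to0}\mathbb P\{\text{step }n\text{ is not }R\text{-regular}\}=0. \tag{7}$$
Tightness handles condition 3. By Lemma 4, the time-averaged law of $U_n$ converges to $\pi$ in total variation, which handles condition 2. Condition 1 holds if $I_n=\dots=I_{n+L}=0$ and all first-run owners belong to $A_{n+L}$. The former fails with probability $O(L\lambda)$ by Theorem 1. Under condition 2, the latter fails with probability at most $e^{-cL}$ for large $L$, by Lemma 2(b). This proves (7).

*Step 2: Averaging.* We use a standard separation of time scales; compare Kurtz (1992). Pass to any subsequence along which $x_n$ converges in law, say to $\nu$. For bounded measurable $\phi$ and bounded continuous $\chi$, we show that
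$$\mathbb E[\phi(U_n)\chi(x_n)]\to\pi(\phi)\nu(\chi). \tag{8}$$
By tightness and Lemma 2(a, d), the probability of a collision at step $n+1$ tends to zero. Also, $\eta_{n+1}/\lambda\to0$ in probability. Hence $x_{n+j}-x_n\to0$ in probability for each fixed $j$.

Shifting $n$ by $j$ changes its law by $O(1/N)$. So the left side of (8) equals
$$\mathbb E\Bigl[\chi(x_n)\frac1L\sum_{j<L}\phi(U_{n+j})\Bigr]+o(1).$$
The inner average approaches $\pi(\phi)$ in mean as first $N\to\infty$ and then $L\to\infty$, by the ergodic theorem. This gives (8).

*Step 3: The limit equation.* Fix $\psi\in C_c^\infty(H)$. Write $U_n=(i,w)$ and $x=x_n$, let $p$ be the idle processor, and drop the index $n+1$ from $\Gamma,\xi,\eta$. Put $y=x+\lambda^{1/2}\Gamma\xi\mathbf e_p$. Taylor's formula and dominated convergence give, uniformly in the state,
$$\lambda^{-1}\mathbb E[\psi(y)-\psi(x)\mid\mathcal F_n]=\tfrac12v_i\partial_p^2\psi(x)+o(1).$$
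The difference $\psi(x_{n+1})-\psi(y)$ vanishes unless there is a collision and one of $y,x_{n+1}$ lies in the support of $\psi$. By Lemma 2(a, d), its conditional mean is $O(\lambda)$ in every state.

In an $R$-regular state with $\varepsilon$ small, a collision requires $\Gamma\le R+1$, so that $\eta=o(\lambda)$. It involves exactly one other processor $q$, and it occurs when
$$\Gamma-w_q\ \text{ lies between }\ 0\ \text{ and }\ \lambda(x_q-x_p)-\eta. \tag{9}$$
The new job of each run is then matched in rank with the old job of the other run. The offsets of $p$ and $q$ become
$$\lambda x_q-(\Gamma-w_q)\qquad\text{and}\qquad\lambda x_p+(\Gamma-w_q)+\eta.$$
Substitute $\Gamma-w_q=u\lambda(x_q-x_p)$ and use the continuity of $f_i$. Uniformly over $R$-regular states,
$$\lambda^{-1}\mathbb E[\psi(x_{n+1})-\psi(y)\mid\mathcal F_n]=\sum_{q\ne p}f_i(w_q)J_{pq}\psi(x)+o(1).$$
Each $J_{pq}\psi$ is bounded and continuous.

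By telescoping, $\lambda^{-1}\mathbb E[\psi(x_{n+1})-\psi(x_n)]=O(1/(N\lambda))\to0$. Now (7), (8) and the symmetry of $\pi$ give
$$\int\Bigl[\frac v{2m}\Delta\psi+\frac{2\beta}{m(m-1)}\sum_{p<q}J_{pq}\psi\Bigr]d\nu=0.$$
Thus, with $\zeta^3=(m-1)v/(2\beta)$, the law of $x/\zeta$ under $\nu$ solves (6).

*Step 4: Counting discordant stages.* Fix $M>1$. A stage $l$ with $g_l>M\lambda$ has either $g_l'\le\lambda/\sqrt M$ or $g_lg_l'>\sqrt M\lambda^2$. By Lemma 2(a) and (5),
$$\mathbb E\sum_{l\le N}I_l\mathbf 1\{g_l>M\lambda\}\le CN\lambda/\sqrt M. \tag{10}$$
Charge each remaining discordant stage to the higher-numbered of the two jobs that bound its gap in the first run. Let $Z_b$ be the number charged to job $b$. Then $\sum_{b=1}^NZ_b$ differs from $\sum_{l\le N}I_l\mathbf 1\{g_l\le M\lambda\}$ by at most $m$. Also, $Z_b\le2$, and $Z_b=0$ unless $b$ is $M\lambda$-close. Hence $\mathbb E[Z_b\mid\mathcal F_{b-1}]\le CM\lambda$ in every state.

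Suppose that step $n$ is $R$-regular and that $b=n+1$ is $M\lambda$-close. For small $\varepsilon$, exactly one owner $a$ has $|T_b-T_a|\le M\lambda$. Put $L=\lceil\lambda^{-1/8}\rceil$. By Chebyshev's inequality and Lemma 2(a, b), the following statements hold with probability tending uniformly to one, given $\mathcal F_b$:

- jobs $b+1,\dots,b+L$ have times at most $\lambda^{-1/4}$;
- none of these jobs is $\lambda^{1/2}$-close;
- $s_{b+L}>T_b+1$.

Let $S$ consist of the owners at step $n$ and the jobs $b,\dots,b+L$. On this event, $\sum_{l=b}^{b+L}|\eta_l|=O(\lambda^{9/8})$. By Lemma 1, the offsets $T_l'-T_l$ for $l\in S$ lie in an interval of length $O(\lambda)$. Every pair in $S$ other than $\{a,b\}$ is more than $\lambda^{1/2}$ apart in the first run, and so is not inverted.

In both runs, the jobs up to $b+L$ complete as the common set $A_n$ followed by $S$. In the first run, $a$ and $b$ are adjacent and complete before stage $b+L$. It follows that $Z_b=1$ if they are inverted, and $Z_b=0$ otherwise.

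If $a$ is the job that freed processor $p$, they are not inverted. Otherwise they are inverted exactly when (9) holds. Therefore, uniformly over $R$-regular states,
$$\lambda^{-1}\mathbb E[Z_{n+1}\mid\mathcal F_n]=\sum_{q\ne p}f_i(w_q)\min(|x_p-x_q|,M)+o(1).$$
By (7) and (8),
$$\frac1{N\lambda}\mathbb E\sum_{b=1}^NZ_b\to\frac{2\beta}{m(m-1)}\sum_{p<q}\int\min(|x_p-x_q|,M)\,d\nu.$$

Theorem 1 bounds this limit uniformly in $M$, so $\nu$ has a finite first moment. With Step 3, this proves the existence of $\nu_m$. By uniqueness, $x/\zeta$ has law $\nu_m$ for every subsequence. Letting $M\to\infty$ and using (10), we obtain $\mathbb E\mathcal I_N/(N\lambda)\to\beta\zeta c_m=\kappa$. The formula for a common law follows from Lemma 4. ∎

## 4. A Single Disturbance

Luo et al. (2015, §2.4) observe that an elimination changes the later sample sizes of the survivors. One may ask how long the output sequence remembers such an event, or a processor that starts late. We model this by two runs that receive identical jobs from different initial states.

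**Theorem 3.** *Let Assumption 1 hold with $\varepsilon=0$. Let $W_0,W_0'$ be deterministic sorted vectors with $\|W_0'-W_0\|>0$. There are constants $c,C>0$, which may depend on these vectors, such that for every common input sequence and all large $N$,*
$$c\log N\le\mathbb E\,\mathcal I_N\le C\log N.$$

**Proof.** *Upper bound.* An adjacent transposition changes only one initial set of an ordering. So $\mathcal I_N$ is at most the number of inverted pairs $a<b\le N$. Such a pair has $b\ge1$, and $a\notin A_b\cap A_b'$, which is an $\mathcal F_{b-1}$-measurable event. Given $\mathcal F_{b-1}$, the probability of inversion is at most
$$K\bigl|(s_b'-s_b)-(T_a'-T_a)\bigr|\le2K\|D_{(a-1)^+}\|,$$
by the last claim of Lemma 1. Given $\mathcal F_{(a-1)^+}$, the expected number of $b>a$ with $a\notin A_b\cap A_b'$ is bounded, by Lemma 2(b). Sum over $a$ and apply Lemma 3.

*Lower bound.* Let $\mathcal C_N$ count the collisions among the first $N$ steps. A job whose step is a collision is inverted with an earlier job. Hence one of the two initial sets adjacent to its position in (1) differs between the runs. This gives $\mathcal C_N\le2(\mathcal I_N+m)$.

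Without a collision, $\|D_n\|=\|D_{n-1}\|$. By Lemma 2(d), $\|D_n\|>0$ almost surely, and $G_n=\log(\|D_{n-1}\|/\|D_n\|)$ satisfies
$$\mathbb P\{G_n>y\mid\mathcal F_{n-1}\}\le C\|D_{n-1}\|e^{-y},\qquad y>0.$$
Integrate over $y>B$ and use Lemma 3 to get
$$\mathbb E\log(\|D_0\|/\|D_N\|)\le B\,\mathbb E\mathcal C_N+Ce^{-B}\log N.$$
Since $\|D_n\|$ is nonincreasing, Lemma 3 also gives $\mathbb E\|D_N\|\le C\log N/N$. By Jensen's inequality, the left side is at least $\log N-\log\log N-C$. Choosing $B$ so that the last term on the right is at most $\frac12\log N$ completes the proof. ∎

## 5. Repeatability of the APS Procedure

We now let each run make its own eliminations, so the input sequences could diverge.

The APS procedure samples the survivors in rounds. Its $r$th comparison occurs when the phantom alternative that ends round $r$ completes, which is the stage at which round $r+1$ begins. Let $N_i,\bar Y_i,S_i^2$ be the number, mean and sample variance of the observations of $i$ that have returned by then. Note that $r-m<N_i\le r$. Survivor $i$ is eliminated if, for some survivor $j$, we have $N_i,N_j\ge n_0$ and
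$$\bar Y_i-\bar Y_j<\min\Bigl\{0,\ \frac\delta2-\frac{a_\alpha}\delta\Bigl(\frac{S_i^2}{N_i}+\frac{S_j^2}{N_j}\Bigr)\Bigr\}.$$
Here $1/k<1-\alpha<1$ and $a_\alpha=-\log[2\alpha/(k-1)]>0$.

**Theorem 4.** *Fix $m,k,\alpha$. Let replication $l$ of alternative $i$ have output $X_{il}=\mu_i+Z_{il}$ in both runs, and times $\Gamma_{il}$ and $\Gamma_{il}(1+\varepsilon\xi_{il})$ as in Assumption 1. Suppose that the pairs $(Z_{il},\Gamma_{il})$ are independent, with laws depending only on $i$. Suppose also that $Z_{il}\sim N(0,\sigma_i^2)$ with $\sigma_i>0$, and that $\Gamma_{il}$ has a finite exponential moment. Dependence within a pair is arbitrary. Let $\delta\to0$ with*
$$\max_{i,j}|\mu_i-\mu_j|=O(\delta),\qquad n_0\to\infty,\qquad \delta^2n_0\to0,\qquad \varepsilon^{2/3}\log(1/\delta)\to0.$$
*Then, with probability tending to one, the two runs eliminate the same alternatives in the same rounds and hold the same observations at every elimination.*

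**Remark 2.** The conditions on $n_0$ are those of Luo et al. (2015), and the condition on the means includes their slippage configuration. Over $\delta^{-2}$ replications the timing errors sum to order $\varepsilon/\delta$. The theorem allows this sum to diverge almost as fast as $1/\delta$.

**Proof of Theorem 4.** Put $\ell=\log(1/\delta)$ and $\lambda=\max(\varepsilon^{2/3},\ell^{-2})$, so that $\lambda\ell\to0$. Translate the outputs so that $\mu_i=O(\delta)$. "With high probability" means with probability tending to one.

Give the second run the input sequence of the first, extended after termination by replications of the selected alternative. It suffices to show that the elimination rule gives the same decisions on both sets of data, and that the data agree at each elimination. Induction on rounds then identifies this second run with the actual rerun.

By union bounds and Lemma 2(b), with high probability $|X_{il}|\le C\sqrt\ell$ for all $l\le\delta^{-3}$, and
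$$\text{every job }b\le k\delta^{-3}\text{ completes by stage }b+C\ell\text{ in both runs.} \tag{11}$$

*Step 1: Locating the decision for a pair.* Fix $i\ne j$. When they are compared, one eliminates the other, almost surely, exactly when
$$\Theta_r=r|\bar Y_i-\bar Y_j|+\frac{r\delta}2-\frac{a_\alpha r}\delta\Bigl(\frac{S_i^2}{N_i}+\frac{S_j^2}{N_j}\Bigr)>0.$$
Let $\Lambda_r$ be the same expression computed from the first $r$ input observations of each alternative. Its first term is $|Q_r|$, where $Q_r=\sum_{l\le r}(X_{il}-X_{jl})$. Put $r_0=\lceil\delta^{-3/2}\rceil+n_0+m=o(\delta^{-2})$.

By the strong law, with high probability the sample variances of $i$ and $j$ exceed half their true values for all $r\ge n_0$, even after omitting any $m$ observations. Such omissions change $r\bar Y_i$ by $O(\sqrt\ell)$ and $rS_i^2/N_i$ by $O(\ell/r)$. Also, $\max_{r\le r_0}|Q_r|=o_P(1/\delta)$. Thus, with high probability, in both runs and for a suitable $B=C\sqrt\ell$,
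$$\Theta_r,\Lambda_r\le-c/\delta\quad(n_0\le r\le r_0),\qquad |\Theta_r-\Lambda_r|\le B\quad(r_0\le r\le\delta^{-3}), \tag{12}$$
where the statements about $\Theta_r$ apply while both alternatives survive.

Define $\rho(y)=\min\{r\ge r_0:\Lambda_r\ge-y\}$, and set
$$\rho_0=\rho(\lambda^{-1/2}),\quad\rho_1=\rho\bigl((\ell/\lambda)^{1/4}\bigr),\quad\rho_2=\rho(2B),\quad\rho_3=\rho(-2B).$$
Because of the term $r\delta/2$, all four are at most $\delta^{-3}/2$ with high probability. By (12), neither run eliminates within this pair before round $\rho_2$, and the pair does not survive comparison $\rho_3$.

Over any $\ell^3$ consecutive rounds in $[r_0,\delta^{-3}]$, the quantity $\Lambda_r-|Q_r|$ changes by $O(\ell^4\sqrt\delta)=o(1)$. On this scale $Q$ is a Gaussian random walk with negligible drift. Started from a stopping time, it needs at least order $y^2$ steps, in probability, to move a distance $y\in[1,2\ell]$. It moves that distance in a prescribed direction within $O_P(y^2)$ steps. Overshoots are $O(\sqrt\ell)$, and $\sqrt\ell\ll(\ell/\lambda)^{1/4}\ll\lambda^{-1/2}\le\ell$. Therefore
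$$\frac1{\rho_1-\rho_0}=O_P(\lambda),\quad\rho_3-\rho_0=O_P(1/\lambda),\quad\rho_3-\rho_1=o_P(1/\lambda),\quad\frac\ell{\rho_2-\rho_1}=o_P(1). \tag{13}$$

*Step 2: No inversions near the decision.* For $h=0,1$, let $b_h$ be the last job of round $\rho_h$ if both $i$ and $j$ take part in that round, and let $b_h=\infty$ otherwise. These are stopping times for $(\mathcal F_n)$. If $b_1=\infty$, the pair needs no further attention.

Fix $\theta\in(0,1)$. On $\{b_0<\infty\}$, let $t=b_0+\lfloor\theta/(2\lambda)\rfloor$. By (11), all jobs up to $b_0$ have completed by stage $t$ with high probability. Lemma 2(c) then shows that $W_t$ and $W_t'$ have ranges $O_P(1)$.

Start $\widetilde W$ from $W_t'$ with the unperturbed times. By Lemmas 3 and 1, after a further $\lfloor\theta/(3\lambda)\rfloor$ steps all coordinates of $\widetilde W-W$ remain in one interval of length $O_P(\lambda)$. By (2) and the supermartingale maximal inequality, $|W'-\widetilde W|=O_P(\lambda)$ uniformly up to step $b_0+1/(\theta\lambda)$. Over these steps $\max|\eta_b|=O_P(\lambda)$, since $\sum\mathbb E\eta_b^2=O(\lambda^2)$. Hence the offsets
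$$T_b'-T_b,\qquad b_0+\theta/\lambda<b\le b_0+1/(\theta\lambda),$$
lie in an interval of length $O_P(\lambda)$.

By (13), this range contains all jobs of rounds $\rho_1+1,\dots,\rho_3$ with probability arbitrarily near one when $\theta$ is small. An inversion between two of these jobs would make the higher-numbered one $O_P(\lambda)$-close. But they are the first $o_P(1/\lambda)$ jobs after the stopping time $b_1$. For every fixed $M$, Lemma 2(a) shows that with high probability none is $M\lambda$-close. So with high probability no two of them are inverted.

*Step 3: Agreement of the decisions.* Suppose that the pair is compared in a round $r\in[\rho_2,\rho_3]$ at a discordant stage $n$. Choose $a\in A_n\setminus A_n'$ and $b\in A_n'\setminus A_n$. These jobs are inverted, and each is still in service at stage $n$ in one run. By (11) and the last relation in (13), both belong to rounds $\rho_1+1,\dots,\rho_3$. This contradicts Step 2.

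Thus, with high probability, the data agree at every comparison at which this pair can produce an elimination. A union bound over the finitely many pairs completes the proof. ∎

## 6. Conclusions and Future Work

Assigning each replication to the next free processor corrects timing errors. Under our assumptions, one disturbance affects logarithmically many stages in expectation. Persistent errors of size $\varepsilon$ affect an expected fraction of at most order $\varepsilon^{2/3}$, and round-robin input attains this order. In the regime of Theorem 4, this makes APS repeatable with high probability even though it never restores the input order.

Several questions remain. Theorems 2–4 keep $m$ and $k$ fixed, and we have not shown that the logarithmic factor in Theorem 4 is necessary. We have not treated constant replication times, correlated slowdowns, or communication delays. Finally, our results are analytical, and experiments are needed to learn how well independent timing errors describe real hardware.
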